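\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}

\title{Statistical Manifolds That Become Exponential Families under a Stopping Rule:\\ Classification and Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article determines how close a stopping rule can bring a regular i.i.d.\ model to an exponential family.
First, the totally exponential umbilic manifolds of dimension at least two are shown to be the level hypersurfaces of Laplace transforms, which solves a problem of Kumon, Takemura and Takeuchi (2014).
Next, all models and stopping rules that give a full exponential family exactly are found.
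Finally, the least Le Cam distance to an exponential family over all stopping rules of size $N$ is evaluated.
On contiguous neighborhoods it is of order $N^{-1/2}$ at a nonumbilic point, and of order $N^{-1}$ at an umbilic point unless an arithmetic condition holds.
The rate $N^{-1}$ is also attained on fixed parameter sets, in particular by every one-parameter model, and any faster rate on an open set forces local exact exponentiality.
\end{abstract}

\section{INTRODUCTION}

In an exponential family the Cram\'er-Rao bound is attained, and one-sided problems for a scalar parameter have uniformly most powerful tests.
A curved model generally lacks these properties.
Sequential sampling offers a way to regain them, because the curvature of the stopped model depends on the stopping rule.
Takeuchi and Akahira (1988) and Akahira and Takeuchi (1989) used this freedom to remove the curvature term from the asymptotic variance in the scalar case.
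Okamoto, Amari and Takeuchi (1991) and Kumon, Takemura and Takeuchi (2011) developed the multiparameter theory as a conformal geometry.

Kumon, Takemura and Takeuchi (2014) asked when a stopping rule turns a model into a full exponential family.
Their criterion (Theorem 3.3 there) is that the model be totally exponential umbilic (TEU), and they left the description of this class open.
Their sufficiency argument takes the stopping equation to hold without error.
It therefore also leaves open in what sense, and how accurately, the stopped model is exponential.

We answer these questions for $m$-parameter models that need not be curved exponential families.
\begin{enumerate}[(1)]
\item For $m\ge2$, a model is TEU if and only if its densities are $f_0(x)\exp\{\Phi(\theta)\cdot z(x)\}$ with $\Phi(\theta)\in\R^{m+1}$ and no normalizing factor.
\item The stopped model is exactly a full exponential family if and only if the densities are $f_0(x)\exp\{\xi(\theta)\cdot z(x)-\psi(\theta)\omega(x)\}$, where $\xi(\theta)\in\R^m$ and $\omega\in\{1,0,-1,\dots\}$ has positive mean, and sampling stops when the sum of $\omega$ first reaches a given positive integer. Some curved models have this form. The von Mises-Fisher and hyperboloid models do not, although they are TEU.
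\item A model is TEU if and only if stopping rules of size $N$ bring it, near each point, within Le Cam distance $o(N^{-1/2})$ of an $m$-dimensional exponential family. The distance can then be made $O(N^{-1})$. It cannot be made $o(N^{-1})$ unless the model is locally of the form in (2).
\end{enumerate}
We also find the optimal local rate for approximating families of higher dimension.
The lower bounds cover all stopping rules of size $N$, including randomized rules and rules with irregular boundaries.

Exactly efficient sequential plans have been studied within exponential families by DeGroot (1959), Bhat and Kulkarni (1966), Winkler and Franz (1979), Ghosh (1987) and Stefanov (1990).
The sufficiency in (2) is the known device of fixing one component of the canonical statistic by stopping (Stefanov, 1986; K\"uchler and S\o rensen, 1997).
What is proved here is that no other model or rule works.
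Level surfaces of a Hessian potential are known to be $1$-conformally flat (Uohashi, Ohara and Fujii, 2000; see also Kurose, 1994), and Ueno (2026) studies submanifolds of the simplex that are umbilic for both dual connections.
For a fixed sample size, approximation by successive derivatives of the log likelihood is classical (e.g., Michel, 1978).
We know of no earlier Le Cam rates of this kind optimized over stopping rules.

Propositions below record facts from the literature, and the other statements are proved here.
Section 2 fixes the setting.
Section 3 classifies TEU manifolds, and Section 4 treats exact exponentiality.
Section 5 gives the optimal rates on contiguous neighborhoods, and Section 6 passes to fixed parameter sets.
Section 7 contains examples and Section 8 a discussion.
A lemma on random walks is proved in the Appendix.

\section{PRELIMINARIES}

Let $M=\{f(x,\theta)\mid\theta\in\Theta\}$, where $\Theta$ is a connected smooth manifold of dimension $m\ge1$, and put $l=\log f$.
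We assume the following.
\begin{enumerate}[(i)]
\item The densities are positive and smooth in $\theta$, distinct parameters give distinct distributions, and the Fisher information $g_{ij}(\theta)$ is positive definite.
\item For every $j$, every compact subset $U$ of a chart and every compact $U'\subset\Theta$, there are a function $F$ and $\varepsilon>0$ such that $|\partial^\alpha l(x,\theta)|\le F(x)$ for $\theta\in U$, $1\le|\alpha|\le j$, and $\sup_{\theta\in U'}E_\theta e^{\varepsilon F}<\infty$.
\end{enumerate}
Condition (ii) permits differentiation under the integral sign.
It holds for curved exponential families in the interior of the natural parameter space, and for the Cauchy model.
Functions of $x$ that agree almost everywhere are identified.

The observations $X_1,X_2,\dots$ are i.i.d.
A capital letter denotes the partial sums of the corresponding function, so that $V_n=\sum_{t\le n}v(X_t)$ and $L_n(\theta)=\sum_{t\le n}l(X_t,\theta)$.
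A stopping time $\tau\ge1$ may use an independent randomizer, and is required to be almost surely finite for every $\theta$.
The stopped model $\bar M_\tau=\{P^\tau_\theta\}$ has densities $\exp L_\tau(\theta)$ with respect to a measure $\mu_\tau$ free of $\theta$.

\begin{definition}
A family $\{Q_\theta\}$ on any sample space is exponential of order $d$ if it has densities $\exp\{\xi(\theta)\cdot\bar z-\psi(\theta)\}$ for some $\sigma$-finite measure, some statistic $\bar z\in\R^d$ and arbitrary functions $\xi,\psi$.
It is full if $d=m$ and $\xi$ is smooth with nonsingular Jacobian.
\end{definition}

\begin{definition}
A clock at $\theta$ is a function $\omega(x)$ with values in $\{1,0,-1,-2,\dots\}$ and $E_\theta\omega>0$.
\end{definition}

The partial sums $\Omega_n$ of a clock reach every positive integer without overshoot.
The constant $1$ is a clock, and so is the indicator of an event of positive probability.

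We use the linear spaces
\begin{align*}
\mathcal S&=\operatorname{span}\{l(\cdot,\theta)-l(\cdot,\theta')\mid\theta,\theta'\in\Theta\},\\
J_j(\theta)&=\operatorname{span}\{\partial^\alpha l(\cdot,\theta)\mid1\le|\alpha|\le j\},\qquad r_j(\theta)=\dim J_j(\theta).
\end{align*}
They do not depend on coordinates, and their elements are not centered.
We have $r_1=m$, and $r_2\ge m+1$ because $E_\theta\partial_1^2l=-g_{11}\ne0$.
If $\mathcal S$ has finite dimension, it contains every $J_j(\theta)$.

Let $\Delta$ be the Le Cam distance, that is, the larger of the two deficiencies, measured in the $L^1$ norm.
Fix an integer $\nu\ge4$, and for $U\subset\Theta$ define
\begin{equation}
\delta_N(U,d)=\inf_{N\le\tau\le\nu N}\ \inf_{Q\text{ of order }d}\ \Delta\bigl(\{P^\tau_\theta\}_{\theta\in U},\{Q_\theta\}_{\theta\in U}\bigr).
\end{equation}
The letters $c,C$ denote positive constants independent of $N$.

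\begin{proposition}[see Le Cam, 1986; Torgersen, 1991]\label{lecam}
For a finite parameter set, a given prior and a gain bounded by $C$ in absolute value, the optimal Bayes gains in two experiments differ by at most $C\Delta$.
For two experiments on one sample space, $\Delta\le\sup_\theta\|P_\theta-Q_\theta\|_1$.
\end{proposition}

\begin{proposition}[see Gut, 2009; Lorden, 1970]\label{wald}
If $Ev^2<\infty$ and $E\tau<\infty$, then $EV_\tau=E\tau\,Ev$, and $EV_\tau^2=E\tau\,Ev^2$ when $Ev=0$.
If $Ev>0$, then $P(V_n>0\text{ for all }n\ge1)>0$.
In that case $T=\min\{n\mid V_n\ge K\}$, $K>0$, has finite mean, and
\[
E(V_T-K)^p\le\frac{p+2}{p+1}\,\frac{E(v^+)^{p+1}}{Ev},\qquad p\ge1.
\]
\end{proposition}

\begin{proposition}[cyclic identity; cf.\ Tak\'acs, 1967]\label{cyc}
Let $s_0=0,s_1,\dots$ be the partial sums of a real sequence of period $n$. Then
\[
\sum_{i=0}^{n-1}\Bigl(\min_{1\le j\le n}(s_{i+j}-s_i)\Bigr)^+=s_n^+ .
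\]
\end{proposition}

Indeed, all terms vanish if $s_n\le0$.
If $s_n>0$, the $i$-th term is $\inf_{j>i}s_j-\inf_{j\ge i}s_j$, and the sum telescopes.

\section{STRUCTURE OF TOTALLY EXPONENTIAL UMBILIC MANIFOLD}

Let $\Gamma^k_{ij}=g^{kn}E_\theta[\partial_i\partial_jl\,\partial_nl]$ be the exponential connection, with summation over repeated indices, and put
\[
w=-\frac1m g^{ij}(\partial_i\partial_jl-\Gamma^k_{ij}\partial_kl),\qquad
k^{(1)}_{ij}=\partial_i\partial_jl-\Gamma^k_{ij}\partial_kl+g_{ij}w .
\]
Here $k^{(1)}_{ij}$ is the umbilic curvature variable of Kumon et al.\ (2014).
A point is \textit{umbilic} if $k^{(1)}_{ij}=0$ there, and $M$ is TEU if all its points are umbilic.
Every one-parameter model is TEU.

The variable $w$ has mean one, while $k^{(1)}_{ij}$ has mean zero and is orthogonal to $J_1$.
If $r_2=m+1$, then $J_2=J_1\oplus\R w$, and these properties force $k^{(1)}_{ij}=0$.
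The converse is immediate, so
\begin{equation}\label{umb}
\theta\text{ is umbilic}\iff r_2(\theta)=m+1 .
\end{equation}

\begin{lemma}\label{flag}
If $r_j=r_{j+1}$ and this number is constant on $\Theta$, then $\mathcal S=J_j(\theta)$ for every $\theta$.
\end{lemma}

\begin{proof}
Near a point $\theta_0$, let $y(x,\theta)$ be a vector of derivatives of $l$ forming a basis of $J_j(\theta)$.
Then $\partial_ky=A_k(\theta)y$, where the matrices $A_k$ are computed from Gram matrices and hence are smooth.
By continuity this holds for all nearby $\theta$ outside one null set.
Solving this linear equation along paths gives $y(x,\theta)=G(\theta)y(x,\theta_0)$ with $G$ invertible and free of $x$.
Thus $J_j(\theta)$ is locally constant, hence constant.
It contains all the scores, and integration along paths shows that it contains $\mathcal S$.
The reverse inclusion follows since $\mathcal S$ has finite dimension.
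\end{proof}

\begin{theorem}\label{teu}
Let $m\ge2$ and $\theta_0\in\Theta$. Then $M$ is TEU if and only if
\begin{equation}\label{level}
f(x,\theta)=f(x,\theta_0)\exp\{\Phi(\theta)\cdot z(x)\}
\end{equation}
for a statistic $z\in\R^{m+1}$ and a smooth map $\Phi:\Theta\to\R^{m+1}$.
In that case $\Phi$ is a diffeomorphism onto an open part of the level hypersurface
$\{\phi\mid E_{\theta_0}e^{\phi\cdot z}=1\}$.
\end{theorem}

\begin{proof}
We adapt the Codazzi argument that identifies umbilic surfaces in Euclidean space.
If $M$ is TEU, differentiation of $k^{(1)}_{ij}=0$ gives
\[
\partial_k\partial_i\partial_jl\equiv-g_{ij}\partial_kw\pmod{J_2}.
\]
The left side is symmetric in $i$ and $k$, so $g_{ij}\partial_kw\equiv g_{kj}\partial_iw$.
Contraction with $g^{ij}$ gives $(m-1)\partial_kw\equiv0$.
Hence $r_3=r_2=m+1$, and $\dim\mathcal S=m+1$ by Lemma \ref{flag}.
Any basis $z$ of $\mathcal S$ gives \eqref{level}.
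Conversely, \eqref{level} implies $r_2\le m+1$, and \eqref{umb} applies.

By condition (i), $\Phi$ is an injective immersion.
By condition (ii), the Laplace transform is finite near $\Phi(\theta)$.
Its value there is $1$, and its gradient $E_\theta z$ is nonzero because $w(\cdot,\theta)\in\mathcal S$ has mean one.
The level set is therefore an $m$-dimensional manifold near $\Phi(\theta)$, which proves the last assertion.
\end{proof}

The full exponential families are the cases with $1\in\mathcal S$.
In all other cases the model is curved, and its likelihood depends on the sample only through $Z_n$, without reference to $n$.

\section{EXACT EXPONENTIALITY UNDER A STOPPING RULE}

Call $y>0$ \textit{unavoidable} for a set $A\subset\R$ if no finite sequence in $A$ has its last partial sum greater than $y$ and all earlier partial sums less than $y$.

\begin{lemma}\label{arith}
Suppose that $A$ contains a positive number and that $y$ is unavoidable for $A$.
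Then $A$ has exactly one positive element $\lambda$, the ratio $y/\lambda$ is an integer, and $A\subset\lambda\{1,0,-1,\dots\}$.
\end{lemma}

\begin{proof}
If $y'$ is unavoidable and $s\in A$, then $y'-s$ is zero or unavoidable.
For $s>0$, repeated subtraction shows that every unavoidable number is a multiple of $s$, and that $s$ itself is unavoidable.
Any two positive elements are thus multiples of each other, so they equal a common value $\lambda$.
For $s\le0$ in $A$, the number $\lambda-s$ is unavoidable, hence a multiple of $\lambda$.
\end{proof}

\begin{lemma}\label{hit}
If $Ev^2<\infty$, $Ev>0$ and $V_\tau$ is almost surely constant, then $v$ is a positive multiple of a clock $\omega$, and for some integer $k\ge1$, almost surely,
\begin{equation}\label{tauk}
\tau=\min\{n\mid\Omega_n=k\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $V_\tau=K$.
On $\{n<\tau,\ V_n\ge K\}$ the walk has positive conditional probability of staying above $K$ at all later times, by Proposition \ref{wald}.
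This event is therefore null for each $n\ge0$.
Hence $K>0$, and $\tau$ is the first passage time of $K$, with no overshoot.
A sequence of support points of $v$ that jumps over $K$ would give an overshoot with positive probability.
So $K$ is unavoidable for the support of $v$, and Lemma \ref{arith} applies.
\end{proof}

\begin{theorem}\label{exact}
Fix $\theta_0\in\Theta$.
\begin{enumerate}[(i)]
\item If $E_{\theta_0}\tau<\infty$ and $\bar M_\tau$ is exponential of order $d$, then $\dim\mathcal S\le d+1$.
If equality holds, then $\tau$ is given by \eqref{tauk} for a clock $\omega\in\mathcal S$ at $\theta_0$.
\item Without any moment condition on $\tau$, the model $\bar M_\tau$ is a full exponential family if and only if
\begin{equation}\label{clockform}
f(x,\theta)=f(x,\theta_0)\exp\{\xi(\theta)\cdot z(x)-\psi(\theta)\omega(x)\},\qquad z\in\R^m,
\end{equation}
where $\xi,\psi$ are smooth, $\omega$ is a clock at every $\theta$, and $\tau$ is given by \eqref{tauk}.
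\end{enumerate}
\end{theorem}

\begin{proof}
(i) Consider the linear map that sends $v\in\mathcal S$ to $V_\tau$ modulo constants.
Its range has dimension at most $d$.
If $v$ is in its kernel and $E_{\theta_0}v=0$, the two Wald identities give first $V_\tau=0$ and then $v=0$.
The kernel thus has dimension at most one.
If $\dim\mathcal S=d+1$, the kernel contains an element with positive mean, and Lemma \ref{hit} applies.

(ii) Suppose that $\bar M_\tau$ is full, with natural parameter $\xi$ and statistic $\bar z$.
The function $L_\tau(\theta)-L_\tau(\theta_0)-\{\xi(\theta)-\xi(\theta_0)\}\cdot\bar z$ is smooth in $\theta$ and almost surely constant for each $\theta$.
Hence it equals one nonrandom smooth function outside a single null set.
Take $\xi$ as a local coordinate at any point $\theta$.
Then $v=-\partial_1^2l(\cdot,\theta)$ has mean $g_{11}>0$ under $\theta$, and $V_\tau$ is constant.
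By Lemma \ref{hit}, $E_\theta\tau<\infty$.

Now (i) and $r_2\ge m+1$ give $\dim\mathcal S=m+1$ and \eqref{tauk}.
The equality \eqref{tauk} holds under every $\theta$, since the laws of any finite number of observations are equivalent.
Completing $\omega$ to a basis of $\mathcal S$ gives \eqref{clockform}.
Finally $E_\theta\omega=k/E_\theta\tau>0$.

Conversely, \eqref{clockform} and \eqref{tauk} give the stopped likelihood ratio $\exp\{\xi(\theta)\cdot Z_\tau-k\psi(\theta)\}$.
If the derivative of $\xi$ vanished in some direction, the score in that direction would be a multiple of $\omega$.
Having mean zero, it would vanish, contrary to condition (i).
Thus the family is full.
\end{proof}

An unbiased estimator of a reparametrization of $\theta$ can attain the sequential Cram\'er-Rao bound at all $\theta$ only when $\bar M_\tau$ is a full exponential family (Kumon et al., 2011, Section 2).
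Theorem \ref{exact} therefore lists all regular i.i.d.\ models and sampling plans for which this is possible.

\section{OPTIMAL RATES ON CONTIGUOUS NEIGHBORHOODS}

Fix $\theta_0$, a chart and $s>0$, and let $U_N=\{\theta_0+u\mid|u|\le s/\sqrt N\}$.
In this section, expectations, $L^p$ norms, clocks and the spaces $J_j$ refer to $\theta_0$.
For $d\ge m$ put
\[
a=\min\{j\mid r_j\ge d+1\},\qquad b=\min\{j\mid r_j\ge d+2\},
\]
so that $2\le a\le b\le\infty$.

\begin{theorem}\label{local}
Suppose $a<\infty$. The following hold for all large $N$.
\begin{enumerate}[(i)]
\item $\delta_N(U_N,d)\le C(N^{-(b-1)/2}+N^{-a/2})$.
The second term may be omitted if $J_{b-1}$ contains a clock.
When $b=\infty$, any integer larger than $a$ may be used in its place.
\item If $b<\infty$, then $\delta_N(U_N,d)\ge cN^{-(b-1)/2}$.
\item If $\theta_0$ is umbilic and $J_2$ contains no clock, then $\delta_N(U_N,m)\ge c/N$.
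\end{enumerate}
\end{theorem}

\begin{corollary}\label{tri}
At every point, with $b$ computed for $d=m$,
\[
\delta_N(U_N,m)\asymp
\begin{cases}
N^{-1/2}&\text{if $\theta_0$ is not umbilic},\\
N^{-1}&\text{if $\theta_0$ is umbilic and $J_2$ contains no clock},\\
N^{-(b-1)/2}&\text{if $\theta_0$ is umbilic and $J_2$ contains a clock}.
\end{cases}
\]
For $b=\infty$ the last line means decay faster than every power.

For general $d\ge m$, suppose that the restriction of $M$ to each nonempty open set has $\dim\mathcal S\ge d+2$.
Then $\delta_N(U_N,d)\asymp N^{-(b-1)/2}$ for all $\theta_0$ in a dense open set.
\end{corollary}

\begin{proof}
For $d=m$ we have $a=2$, and $b=2$ exactly at the nonumbilic points.
This gives the first assertion.
For the second, the ranks $r_1,\dots,r_{d+3}$ are bounded and lower semicontinuous, hence locally constant on a dense open set.
There Lemma \ref{flag}, applied to small balls, shows that they increase strictly until they reach $d+2$.
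Thus $b<\infty$ and $b\le a+1$.
\end{proof}

Write $\ell_u=l(\cdot,\theta_0+u)-l(\cdot,\theta_0)$.
If a finite-dimensional space $\mathcal H\subset L^2$ contains an element $w$ with $Ew\ne0$, there is a bounded projection $\Pi$ onto $\mathcal H$ that preserves means.
It is given by $\Pi v=\Pi_0v+w\,E(v-\Pi_0v)/Ew$, where $\Pi_0$ is the orthogonal projection.

\subsection{Upper bound}

\begin{proof}[Proof of Theorem \ref{local} (i)]
Choose $\mathcal H$ of dimension $d+1$ with $J_{b-1}\subset\mathcal H\subset J_b$ and $\partial_1^2l\in\mathcal H$.
Choose a hyperplane $\mathcal H_0\supset J_{a-1}$ of $\mathcal H$, and $w\in\mathcal H\setminus\mathcal H_0$ with $Ew>0$.
If $J_{b-1}$ contains a clock, take it as $w$ instead, and let $\mathcal H_0$ consist of the centered elements of $\mathcal H$.
With a basis $z$ of $\mathcal H_0$, write
\[
\ell_u=\xi(u)\cdot z-\psi(u)w+\rho_u,\qquad\rho_u=\ell_u-\Pi\ell_u .
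\]
For the first choice of $w$ we have $\psi(u)=O(|u|^a)$.
For both choices, Taylor's formula gives
\[
\Bigl|\rho_u-\sum_{|\alpha|=b}u^\alpha\rho_\alpha\Bigr|\le|u|^{b+1}F_1,\qquad E\rho_\alpha=0,\quad\rho_\alpha,F_1\in L^2 .
\]

Let $T$ be the first time that $W_n\ge K=\lfloor\frac32NEw\rfloor$, and put $\tau=(T\vee N)\wedge2N$.
The probability of $\tau\ne T$ is exponentially small by Chernoff's bound.
On $\{\tau=T\}$ the stopped likelihood ratio is
\[
\Lambda_u=\exp\{\xi(u)\cdot Z_\tau-K\psi(u)+e(u)\},\qquad
e(u)=-\psi(u)(W_T-K)+\sum_{t\le\tau}\rho_u(X_t).
\]
By Proposition \ref{wald}, the overshoot is bounded in $L^2$, and each $\sum_{t\le\tau}\rho_\alpha(X_t)$ has $L^2$ norm $O(\sqrt N)$.
The Taylor remainders contribute $O(N\cdot N^{-(b+1)/2})$.
Hence $|e(u)|\le G$ throughout $U_N$ for a statistic $G$ with
\[
\|G\|_2\le C(N^{-(b-1)/2}+N^{-a/2}).
\]
We set $G=2$ on $\{\tau\ne T\}$, which preserves the bound.
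For a clock there is no overshoot, and the second term is absent.

Put $q_u=1_{\{G\le1\}}\exp\{\xi(u)\cdot Z_\tau-K\psi(u)\}$. Then
\[
E|\Lambda_u-q_u|\le2E[\Lambda_uG]\le C\|G\|_2,
\]
because $E\Lambda_u^2\le(Ee^{2\ell_u})^{2N}=\{1+O(|u|^2)\}^{2N}\le C$.
Normalizing $q_u$ at most doubles this distance and gives a family of order $d$.
\end{proof}

\subsection{From Le Cam distance to a stopped random walk}

The log likelihood ratios of an exponential family satisfy affine relations.
The next lemma transfers such a relation to a nearby experiment, with an error that is linear in $\Delta$.

\begin{lemma}\label{dc}
Let $(P_0,\dots,P_k)$ and $(Q_0,\dots,Q_k)$ be two families of equivalent distributions at Le Cam distance $\Delta$.
Let $Y,Y'\in\R^k$ be their vectors of log likelihood ratios against index $0$.
If $\gamma\cdot Y'=K$ almost surely, with $|\gamma|=1$, then for every $R>0$
\[
E_{P_0}\bigl[\,|\gamma\cdot Y-K|\wedge1;\ |Y|\le R\,\bigr]\le C(k,R)\Delta .
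\]
\end{lemma}

\begin{proof}
Under the uniform prior, the map from $y\in\R^k$ to the posterior vector $p$ is a diffeomorphism onto the open simplex.
Take a smooth compactly supported function $\chi$ equal to one for $|y|\le R$, and put
\[
H(p)=\chi(y)\frac{\gamma\cdot y-K}{1+|K|},
\]
extended by zero to the closed simplex.
Its $C^2$ norm is bounded in terms of $k$ and $R$.
For a suitable $C=C(k,R)$, both
\[
\varphi_1=C|p|^2,\qquad\varphi_2=\varphi_1+|H|=\max(\varphi_1+H,\varphi_1-H)
\]
are convex, with values and Lipschitz constants bounded in terms of $k$ and $R$.
Each is therefore a supremum of countably many uniformly bounded affine functions.
Its expectation under the mixture distribution is thus an optimal Bayes gain for a bounded gain function.

Apply Proposition \ref{lecam} to $\varphi_1$ and $\varphi_2$ and subtract.
Since $H=0$ in the second experiment, we obtain $E_{P_0}|H|\le C(k,R)\Delta$.
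For $|y|\le R$ and $t=|\gamma\cdot y-K|$ we have $|H|\ge t/(1+R+t)\ge(t\wedge1)/(2+R)$.
\end{proof}

\begin{lemma}\label{center}
Let $v_N$ have mean zero, variance one and bounded fourth moments, and let $N\le\tau\le\nu N$.
There are no constants $K_N$ for which $V_\tau/\sqrt N-K_N\to0$ in probability, even along a subsequence.
\end{lemma}

\begin{proof}
The fourth moment of $V_\tau/\sqrt N$ is at most $EV_{\nu N}^4/N^2\le C$.
Such convergence would therefore make its variance tend to zero.
But this variance is $E\tau/N\ge1$.
\end{proof}

Given $j$, choose points $h_1,\dots,h_k$ in the ball of radius $s$ such that
\[
\gamma\mapsto\Bigl(\pi_\alpha(\gamma)=\sum_i\gamma_ih_i^\alpha/\alpha!\Bigr)_{1\le|\alpha|\le j}
\]
is an isomorphism.
This is possible because the monomials are linearly independent on the ball.
Choose an index set $I$ such that $\{\partial^\alpha l\}_{\alpha\in I}$ is a basis of $J_j$.
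The space $\mathcal C=\{\gamma\mid\pi_\alpha(\gamma)=0\text{ for }\alpha\notin I\}$ has dimension $r_j$.
For unit vectors $\gamma\in\mathcal C$,
\begin{equation}\label{vN}
v_N:=\sum_i\gamma_i\ell_{h_i/\sqrt N}=\sum_{\alpha\in I}\pi_\alpha(\gamma)N^{-|\alpha|/2}\partial^\alpha l+O(N^{-(j+1)/2})\quad\text{in }L^4 .
\end{equation}
Equivalence of norms on $J_j$ gives
\begin{equation}\label{norms}
\|v_N\|_2\ge cN^{-j/2},\qquad\|v_N\|_4\le C\|v_N\|_2 .
\end{equation}

Let $Y_n$ be the vector of log likelihood ratios of $n$ observations at the points $\theta_0+h_i/\sqrt N$, so that $V_n=\gamma\cdot Y_n$.
Its increments have mean and variance $O(1/N)$.
By Doob's inequality,
\begin{equation}\label{tight}
E\max_{n\le\nu N}|Y_n|^2\le C .
\end{equation}
Now let $Q$ be of order $d$ and at distance $\Delta_N$ from the stopped model on $U_N$.
Impose the $d$ linear conditions
\begin{equation}\label{dcond}
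\sum_i\gamma_i\{\xi(\theta_0+h_i/\sqrt N)-\xi(\theta_0)\}=0 .
\end{equation}
They make $\gamma\cdot Y'$ a constant $K_N$, and Lemma \ref{dc} gives
\begin{equation}\label{basic}
E\bigl[\,|V_\tau-K_N|\wedge1;\ |Y_\tau|\le R\,\bigr]\le C_R\Delta_N\qquad\text{for every }R.
\end{equation}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem \ref{local} (ii)]
Suppose that some rules and families give $\Delta_N=o(N^{-(b-1)/2})$ along a subsequence.
Take $j=b$.
Since $\dim\mathcal C\ge d+2$, there is a unit vector $\gamma\in\mathcal C$ satisfying both \eqref{dcond} and $Ev_N=0$.
By \eqref{norms}, \eqref{tight} and \eqref{basic},
\[
\frac{V_\tau-K_N}{\sqrt N\|v_N\|_2}\to0\quad\text{in probability}.
\]
This contradicts Lemma \ref{center}.
\end{proof}

For $\tau\equiv N$ the condition $Ev_N=0$ is unnecessary, because centering $v_N$ changes $V_\tau$ only by a constant.
The same proof with centered derivatives therefore shows the following.
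If the centered derivatives of order at most $j$ span at least $d+1$ dimensions, the fixed-sample distance is at least $cN^{-(j-1)/2}$.
For $d=m$ this gives $cN^{-1/2}$ wherever the exponential curvature is nonzero.

Part (iii) requires a stable form of Lemma \ref{hit}, in which the drift may tend to zero.
It is proved in the Appendix.

\begin{lemma}\label{rigid}
Let $J\subset L^4$ have finite dimension.
Let $w_N\in J$ satisfy $\|w_N\|_2=1$ and $Ew_N>0$, and let $0<e_N=o(Ew_N)$.
For the walk with increments $w_N$ started at zero, let $p_N(y)$ be the probability that its first value in $[y-e_N,\infty)$ is at most $y+e_N$.
If $p_N(y_N)\to1$ for some $y_N\to\infty$, then $J$ contains a clock.
\end{lemma}

We also use the following bound, uniform over $w\in J$ with $\|w\|_2=1$ and $Ew\ge0$:
\begin{equation}\label{pz}
P(W_n\ge c\sqrt n)\ge c,\qquad n\ge1 .
\end{equation}
To see it, note that $EW_n^2\ge n$ and $EW_n^4\le C(EW_n^2)^2$.
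H\"older's inequality gives $EW_n^+\ge\frac12E|W_n|\ge c\|W_n\|_2$, and the Paley-Zygmund inequality applies to $W_n^+$.

\begin{proof}[Proof of Theorem \ref{local} (iii)]
The case $b=3$ follows from (ii), so assume $J_3=J_2$.
Suppose that $\Delta_N=o(1/N)$ along a subsequence.
We pass to further subsequences when needed.

\textit{Step 1: a walk with positive drift.}
Take $j=2$ and the basis $\partial_1l,\dots,\partial_ml,\partial_1^2l$.
Since $\dim\mathcal C=m+1$, some unit vector $\gamma\in\mathcal C$ satisfies \eqref{dcond}.
Let $\Pi$ be a mean-preserving projection onto $J_2$.
Since $J_3=J_2$, the centered variable $v_N-\Pi v_N$ has $L^2$ norm $O(N^{-2})$, and its stopped sum has $L^2$ norm $O(N^{-3/2})$.
We replace $v_N$ by $\Pi v_N$ and keep the notation.
Then $v_N\in J_2$, the expansion \eqref{vN} still holds, and
\begin{equation}\label{small}
E\bigl[\,|V_\tau-K_N|\wedge1;\ |Y_\tau|\le R\,\bigr]=o(1/N)\qquad\text{for every }R.
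\end{equation}
Together with \eqref{tight}, this gives $N(V_\tau-K_N)\to0$ in probability.

We may assume that $\gamma$ converges.
By \eqref{vN}, $NEv_N\to\beta$ and $N\operatorname{Var}v_N\to\sigma^2$.
These limits are not both zero, since $E\partial_1^2l\ne0$ and $g$ is positive definite.
If $\beta=0$, then $\tau Ev_N\to0$, and Lemma \ref{center} applied to the standardized $v_N$ gives a contradiction.
After a change of sign, therefore, $\beta>0$.

\textit{Step 2: the rule cannot wait after crossing.}
Let $T=\min\{t\ge0\mid V_t\ge K_N\}$.
We show that $P(T<\tau)\to0$.
Consider the $n=\nu N$ observations following $T$, which are independent of the past, and put
\[
D=\min_{1\le i\le n}(V_{T+i}-V_T).
\]
Arrange these observations on a circle.
Let $A_R$ be the event that the sums of the increments of $Y$, and those of $V$, have norm at most $R$ on every arc.
This event is invariant under cyclic shifts.
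By \eqref{tight} and the same bound for $V$, its probability tends to one as $R\to\infty$, uniformly in $N$.

The variable $V_{T+n}-V_T$ is bounded in $L^2$, and its mean tends to $\nu\beta$.
Exchangeability and Proposition \ref{cyc} give, for all large $R$ and $N$,
\[
E[D^+;A_R]=\frac1nE\bigl[(V_{T+n}-V_T)^+;A_R\bigr]\ge\frac{\beta}{2N}.
\]
On $\{T<\tau,\ |Y_T|\le R\}\cap A_R$ we have $|Y_\tau|\le2R$, $V_\tau-K_N\ge D$ and $D\le R$.
The event $\{T<\tau,\ |Y_T|\le R\}$ is determined at time $T$.
Hence, for large $R\ge1$,
\[
E\bigl[\,|V_\tau-K_N|\wedge1;\ |Y_\tau|\le2R\,\bigr]\ge\frac{\beta}{2NR}\,P(T<\tau,\ |Y_T|\le R).
\]
Now \eqref{small} and \eqref{tight} give $P(T<\tau)\to0$.

\textit{Step 3: a clock.}
By Steps 1 and 2 there are positive numbers $\varepsilon_N=o(1/N)$ such that, with probability tending to one,
\[
V_t<K_N\ \text{ for all }t<\tau,\qquad|V_\tau-K_N|\le\varepsilon_N .
\]
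Divide $v_N,\varepsilon_N,K_N$ by $\|v_N\|_2$ to obtain $w_N,e_N,y_N$.
Then $e_N=o(Ew_N)$ and $p_N(y_N)\to1$.
Since $\tau\ge N$, we also have $P(W_{N-1}<y_N)\to1$, so $y_N\to\infty$ by \eqref{pz}.
Lemma \ref{rigid} yields a clock in $J_2$, contrary to the hypothesis.
\end{proof}

\section{APPROXIMATION ON A FIXED PARAMETER SET}

The rule in Section 5.1 uses $\theta_0$.
We now construct a rule that works on a fixed compact set.
It is a form of the observed-information rule of Takeuchi and Akahira (1988) and Okamoto et al.\ (1991), with the estimate frozen after $N$ observations.

\begin{theorem}\label{global}
Let $U\subset\Theta$ be compact, and let $\nu$ be sufficiently large.
\begin{enumerate}[(i)]
\item Suppose that $\Theta$ is an interval, or that $M$ has the form \eqref{level} and some $w\in\mathcal S$ has $E_\theta w>0$ on $U$.
Then there are stopping times $N\le\tau\le\nu N$ and full exponential families $Q$ on the stopped sample space such that
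\[
\sup_{\theta\in U}\|P^\tau_\theta-Q_\theta\|_1\le C/N .
\]
\item If $U$ lies in a chart where $g_{ij}$ is a scalar multiple of $\delta_{ij}$, the same holds with $C/\sqrt N$.
\end{enumerate}
In either case $\nu=4$ suffices on a small enough neighborhood of a point.
\end{theorem}

\begin{proof}
\textit{Coordinates.}
For (i) we first find a chart $\xi$ around $U$ and functions $\psi(\xi)$ and $w(x,\xi)$ such that
\begin{equation}\label{coord}
\nabla^2l=-w\nabla^2\psi,\qquad E_\xi w>0,\qquad E_\xi\nabla w=0,
\end{equation}
and, for $\xi,\xi'$ in a compact neighborhood $U'$ of $U$,
\begin{equation}\label{breg}
B(\xi',\xi):=\psi(\xi)-\psi(\xi')-\nabla\psi(\xi')\cdot(\xi-\xi')\ge c|\xi-\xi'|^2 .
\end{equation}

On an interval, take an affine parameter $\xi$ of the exponential connection, so that $E_\xi[l''l']=0$.
Put $\psi''=g$ and $w=-l''/g$.
Then $E_\xi w=1$, and differentiation gives $E_\xi w'=0$.
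The bound \eqref{breg} follows from $g>0$.

In the other case, complete $w$ to a basis of $\mathcal S$ and write $l=l(\cdot,\theta_0)+\xi(\theta)\cdot z-\psi(\theta)w$.
Where $E_\theta w>0$, the Jacobian of $\xi$ is nonsingular, as in the proof of Theorem \ref{exact}, and $\nabla\psi=E_\theta z/E_\theta w$.
The Kullback-Leibler divergence is therefore
\[
E_{\theta'}[l(X,\theta')-l(X,\theta)]=E_{\theta'}w\,\bigl\{\psi(\theta)-\psi(\theta')-\nabla\psi(\theta')\cdot(\xi(\theta)-\xi(\theta'))\bigr\}.
\]
If two distinct points had the same $\xi$, each would have the larger $\psi$, which is impossible.
So $\xi$ is a chart.
The same formula, condition (i) and compactness give \eqref{breg}, and \eqref{coord} is immediate.

Multiplying $w$ and $\psi$ by reciprocal constants, we arrange that $\max_UE_\xi w=1$.
We require $\nu\min_UE_\xi w\ge3$.

\textit{The stopping rule.}
Write $O_*(x_N)$ for a variable whose $L^p(P_\xi)$ norm is $O(x_N)$ for each $p$, uniformly in $\xi\in U$.
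There are finitely many events whose probability vector $\eta(\xi)$ satisfies $|\eta(\xi)-\eta(\xi')|\ge c|\xi-\xi'|$ on $U$.
Indeed, linear independence of the scores gives $m$ events with nonsingular Jacobian at each point, any two points are separated by an event, and $U$ is compact.

Take an $N^{-1/2}$-net of $U$ with $O(N^{m/2})$ points.
Let $\hat\xi$ be a point of the net whose vector $\eta$ is closest to the frequencies in the first $N$ observations.
Then $y:=\sqrt N|\hat\xi-\xi|=O_*(1)$.
Put $K=2N$ and
\[
\tau=\min\{n\ge N\mid W_n(\hat\xi)\ge K\}\wedge\nu N .
\]
Let $F\ge1$ bound, on $U'$, the derivatives of $l$ of orders one to four and those of $w$ of orders zero to two.
Define the statistic
\[
G=|W_\tau(\hat\xi)-K|+\frac{|\nabla L_\tau(\hat\xi)|+|\nabla W_\tau(\hat\xi)|}{\sqrt N}+\frac1N\sum_{t\le\tau}F(X_t).
\]
We claim that $G=O_*(1)$.
This is clear for the last term.
At the true $\xi$, the two gradients are stopped centered walks, hence $O_*(\sqrt N)$ by the Doob and Rosenthal inequalities.
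Replacing $\xi$ by $\hat\xi$ changes them by at most $C|\hat\xi-\xi|\sum_{t\le\tau}F(X_t)=O_*(\sqrt N)$.

In the same way, $W_n(\hat\xi)=nE_\xi w+O_*(\sqrt N)$ for $n=N$ and $n=\nu N$.
Thus, outside an event with probability smaller than every power of $1/N$, we have $W_N(\hat\xi)<K<W_{\nu N}(\hat\xi)$, and the conditional drift after time $N$ is bounded away from zero.
Given the first $N$ observations, Proposition \ref{wald} bounds all moments of the overshoot.
On the exceptional event we use $W_\tau(\hat\xi)-K=O_*(N)$ and the Cauchy-Schwarz inequality.
This proves the claim.

\textit{The exponential family.}
Define
\begin{align*}
e(\xi)&=L_\tau(\xi)-L_\tau(\hat\xi)-\nabla L_\tau(\hat\xi)\cdot(\xi-\hat\xi)+KB(\hat\xi,\xi),\\
q_\xi&=1_{\{G\le N^{1/20}\}}\exp\{L_\tau(\xi)-e(\xi)\}.
\end{align*}
Up to a factor free of $\xi$, the function $q_\xi$ is $\exp\{\xi\cdot\bar z-K\psi(\xi)\}$, where $\bar z=\nabla L_\tau(\hat\xi)+K\nabla\psi(\hat\xi)$.
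Both $e$ and $\nabla e$ vanish at $\hat\xi$, and $\nabla^2e=-(W_\tau-K)\nabla^2\psi$ by \eqref{coord}.
For $y\le N^{1/10}$ and large $N$, the segment from $\hat\xi$ to $\xi$ lies in $U'$, and $|W_\tau-K|\le CG(1+y)^2$ on it.
Hence
\begin{equation}\label{err}
|e(\xi)|\le CN^{-1}G(1+y)^4 .
\end{equation}

On $A=\{G\le N^{1/20},\ y\le N^{1/10}\}$ this is at most one for large $N$, so
\[
\int_A|e^{L_\tau(\xi)}-q_\xi|\,d\mu_\tau\le2E_\xi[\,|e(\xi)|;A\,]\le C/N .
\]
Also $P_\xi(A^c)\le C/N$ by Markov's inequality.
Where $q_\xi>0$ outside $A$, the bound \eqref{breg} gives
\[
\log q_\xi\le L_\tau(\hat\xi)+N^{1/20}y-cy^2\le L_\tau(\hat\xi)-c'N^{1/5}.
\]
The integral of $\exp L_\tau(\hat\xi)$ is at most the number of points in the net.
Thus $\int_{A^c}q_\xi\,d\mu_\tau=o(1/N)$.
Normalizing $q_\xi$ proves (i).

\textit{The conformally flat case.}
For (ii), take $\psi=|\xi|^2/2$ and $w=-\operatorname{tr}\nabla^2l/m$, rescaled as before, and use the same $\hat\xi$, $\tau$ and $e$.
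The proof of $W_\tau(\hat\xi)-K=O_*(1)$ is unchanged.
Now $\nabla^2l+w\nabla^2\psi$ is centered at the true parameter, so $\nabla^2e(\hat\xi)=O_*(\sqrt N)$.
Use $|\nabla^2e(\hat\xi)|$ in place of $|\nabla W_\tau(\hat\xi)|$ in $G$.
Then \eqref{err} becomes $|e(\xi)|\le CN^{-1/2}G(1+y)^3$, which is again at most one on $A$ for large $N$.
The remaining estimates are the same.
\end{proof}

\begin{theorem}\label{main}
The following are equivalent.
\begin{enumerate}[(a)]
\item $M$ is TEU, that is, $m=1$ or $M$ has the form \eqref{level}.
\item Every point has a neighborhood $U$ with $\delta_N(U,m)=O(N^{-1})$.
\item Every point has a neighborhood $U$ with $\liminf\sqrt N\,\delta_N(U,m)=0$.
\end{enumerate}
Moreover, if $U$ is open and $\liminf N\delta_N(U,m)=0$, then every point of $U$ has a neighborhood on which some stopping rule gives a full exponential family exactly.
\end{theorem}

\begin{proof}
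Theorems \ref{teu} and \ref{global} show that (a) implies (b), since $-\partial_1^2l(\cdot,\theta_0)$ has positive mean near $\theta_0$.
Clearly (b) implies (c).
A neighborhood $U$ of $\theta_0$ contains $U_N$ for large $N$, and then $\delta_N(U_N,m)\le\delta_N(U,m)$.
So (c) implies (a) by Corollary \ref{tri}.

Under the last hypothesis, Theorem \ref{local} (ii) gives $r_2=r_3=m+1$ throughout $U$, and (iii) gives a clock $\omega\in J_2(\theta_0)$ at each $\theta_0\in U$.
Take a connected neighborhood of $\theta_0$ in $U$ on which $E_\theta\omega>0$.
There Lemma \ref{flag} gives \eqref{clockform}, and Theorem \ref{exact} applies.
\end{proof}

For $m=2$, isothermal coordinates exist near every point.
Theorem \ref{global} (ii) and Corollary \ref{tri} then give $\delta_N(U,2)\asymp N^{-1/2}$ on all small fixed neighborhoods of a nonumbilic point.

\section{EXAMPLES}

In this section $U$ is compact with nonempty interior, and $\nu$ is large enough for Theorem \ref{global}.

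\subsection{von Mises-Fisher and hyperboloid models}

With known concentration, both models have the form \eqref{level} with $z(x)=x\in\R^{m+1}$.
A nonzero linear function of $x$ has a continuous distribution, so $\mathcal S$ contains no clock.
By Theorem \ref{exact}, no stopping rule makes either model a full exponential family on any open set.
The sufficiency in Theorem 3.3 of Kumon et al.\ (2014) must therefore be read asymptotically.

Its precise accuracy is $\delta_N(U,m)\asymp N^{-1}$.
This holds for every $U$ in the hyperboloid model, with $w=x_1$.
In the von Mises-Fisher model it holds for every $U$ in an open hemisphere, with $w$ the coordinate toward the pole.

\subsection{Normal model with known generalized variance}

Let $X\sim N_p(0,\Sigma)$ with $p\ge2$ and $\det\Sigma=1$, so that $m+1=p(p+1)/2$.
The density is a constant times $\exp(-x^{\mathrm t}\Sigma^{-1}x/2)$, and the model is TEU.
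For $p\ge3$ its hypersurface is not a quadric.
No quadratic form is a clock, and $w=|x|^2$ has positive mean everywhere.
Hence $\delta_N(U,m)\asymp N^{-1}$.

\subsection{A curved model that becomes exponential exactly}

Fix $0<c<1/4$, and consider three cells with probabilities
\[
\theta,\qquad c/\theta,\qquad1-\theta-c/\theta,
\]
on the interval where all three are positive.
The space $\mathcal S$ is spanned by $1_{\{1\}}-1_{\{2\}}$ and $1_{\{3\}}$.
It does not contain the constant $1$, so the model is curved.
If sampling stops at the $k$-th occurrence of the third cell, the likelihood is proportional to
\[
\theta^{n_1-n_2}(1-\theta-c/\theta)^k,
\]
where $n_i$ are the cell counts.
This is a full exponential family.
The search for efficient plans thus cannot be confined to models that are exponential before stopping, as it was in Kumon et al.\ (2011, Section 2).

\subsection{Cauchy model}

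For the Cauchy location model, $\partial^jl$ is a nonzero multiple of $\operatorname{Re}(x-\theta+\mathrm i)^{-j}$.
These functions and the constant $1$ are linearly independent, so $r_j=j$.
Theorem \ref{local} gives
\[
\delta_N(U_N,d)\asymp N^{-(d+1)/2}\qquad(d\ge1),
\]
whereas the fixed-sample distance is at least $cN^{-d/2}$.
For $d=1$ the rate $N^{-1}$ holds on every compact interval.
For two independent Cauchy coordinates with separate locations, $m=2$ and $r_2=4$, and no stopping rule improves on the order $N^{-1/2}$.

\section{DISCUSSION}

A stopping rule with finite mean can fix one linear coordinate of the log likelihood, and only one.
A TEU model of dimension $m\ge2$ has just one coordinate in excess of its dimension, so only the overshoot remains after stopping.
The overshoot costs order $N^{-1}$, and no rule of size $N$ avoids this cost unless the model has a clock.
Since the results are stated in Le Cam distance, they concern power functions and all other bounded risks at once.

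Several questions remain.
We have determined orders but not constants, and the rate bounds concern rules with $N\le\tau\le\nu N$.
For $d>m$ and $b>a+1$, we have not shown that the term $N^{-a/2}$ is necessary in the absence of a clock.
On fixed neighborhoods of a nonumbilic point with $m\ge3$, the lower bound $N^{-1/2}$ is matched here only for conformally flat metrics.

\section*{APPENDIX}

\subsection*{Proof of Lemma \ref{rigid}}

Note that $e_N\to0$, because $Ew_N\le1$.

\textit{Reduction to a bounded level.}
Fix a positive level.
By \eqref{pz}, from any position at most $i$ below it, the walk reaches it within $Ci^2$ steps with probability at least $c$.
The expected number of visits to such positions before passage is therefore at most $Ci^2$.
Summing over the position before the last step gives, for $H\ge1$,
\[
P(\text{overshoot}>H)\le\sum_{i\ge1}Ci^2P(w_N>H+i-1)\le C/H,
\]
since the fourth moments of $w_N$ are bounded.
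Choose $H$ so that this is at most $1/2$.

At its first passage over $y_N-2H$, the walk is thus at a distance in $[H,2H]$ below $y_N$ with probability at least $1/2$.
The strong Markov property gives
\[
1-p_N(y_N)\ge\tfrac12\inf_{H\le y\le2H}\{1-p_N(y)\}.
\]
We may therefore replace $y_N$ by a sequence in $[H,2H]$ with $p_N(y_N)\to1$.
Along a subsequence, $y_N\to y>0$ and $w_N\to w$ in $J$.

\textit{The limit is arithmetic.}
We have $\|w\|_2=1$ and $Ew\ge0$, so the support of $w$ contains a positive number.
If a finite sequence of support points jumped over $y$, small neighborhoods of those points would keep $1-p_N(y_N)$ bounded away from zero.
Hence $y$ is unavoidable.
By Lemma \ref{arith}, $w=\lambda\omega$ and $y=k\lambda$, where $\omega\in J$ takes values in $\{1,0,-1,\dots\}$ and $P(\omega=1)>0$.
It remains to exclude $E\omega=0$.

\textit{The mean is positive.}
Fix $i\ge0$ with $P(\omega=-i)>0$.
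Let $A_1,A_2,\dots$ be independent with the law of $w_N$ given $\omega=1$.
Let $D$ be independent of them, with the law of $w_N$ given $\omega=-i$.

Condition on the first $k+1$ values of $\omega$ being $1$, an event of fixed positive probability.
With conditional probability tending to one, the walk is below $y_N-\lambda/2$ before step $k$ and above $y_N+\lambda/2$ at step $k+1$.
The event defining $p_N(y_N)$ can then occur only at step $k$.
The same argument applies when the first value of $\omega$ is $-i$ and the next $k+i+1$ values are $1$.
Thus, with probability tending to one,
\[
|A_1+\dots+A_k-y_N|\le e_N,\qquad|D+A_1+\dots+A_{k+i}-y_N|\le e_N .
\]
Replacing one summand in the first inequality by an independent copy shows that any two of the $A$'s differ by at most $2e_N$, with probability tending to one.
It follows that, with probability tending to one,
\[
|A_1-y_N/k|\le3e_N,\qquad|D+iy_N/k|\le\{1+3(k+i)\}e_N .
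\]

Since $i$ was arbitrary, the variables $\zeta_N=\{w_N-(y_N/k)\omega\}/e_N$ form a tight sequence in $J$.
They are then bounded in $L^2$.
Otherwise a subsequence of $\zeta_N/\|\zeta_N\|_2$ would converge both to a unit vector of $J$ and to zero in probability.
Consequently
\[
Ew_N=(y_N/k)E\omega+O(e_N).
\]
Since $Ew_N>0$ and $e_N=o(Ew_N)$, we obtain $E\omega>0$.
Thus $\omega$ is a clock. \qed

\end{document}
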